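# Tolerant Query-Driven Learning of Arbitrary Formulas Takes Time $2^{n^{\Omega(1)}}$ if Goldreich's Generator Is Subexponentially Secure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of finding premises that entail a given query and are jointly witnessed on as many partial examples as possible. For treelike resolution of fixed space $s$ over $n$ atoms, polynomial time suffices when some suitable premises are always witnessed. Assuming that Goldreich's generator with polynomial stretch is subexponentially secure, we show that an exception rate of $n^{-\Theta(s)}$ raises the cost to $2^{n^{\Omega(1)}}$, for every $s\ge3$. This holds even if the learner may return any formula with threshold connectives, supplies no proof, and only needs its formula to be witnessed with inverse-polynomial probability. Unconditionally, we give an approximation scheme that runs in time $2^{\tilde O(n^{1-1/s})}$.

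## 1 Introduction

A reasoner with access to data can answer queries that its knowledge base leaves unsettled. Valiant's PAC-Semantics [2000] supports this by admitting premises that hold only with high probability. In the spirit of Khardon and Roth [1997], Juba [2013] showed that such premises need never be identified: it is enough to run a theorem prover on each partial example and count the successes. This *implicit* learning tolerates exceptions at no extra cost. If the missing premises are witnessed on 99% of the examples, then the prover succeeds on 99% of them.

An implicit learner cannot tell its user what it has learned. Juba [2019] showed how to recover explicit premises during oblivious backward search and space-bounded treelike resolution, and Ge and Juba [2026] extended the resolution algorithm to first-order clauses. These guarantees require premises that have no exceptions. The first open problem in Juba [2019] is to remove this requirement: find premises that are *simultaneously* witnessed as often as possible, or determine which approximations are attainable.

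One might hope that the difficulty is only one of representation. The best set of clauses could be hard to find while a longer or more expressive explanation is easy to find. We show that, under a cryptographic assumption, no formula provides such an escape.

Specifically, suppose that Goldreich's generator is subexponentially secure, and fix $s\geq3$. We are promised clauses that complete a space-$s$ treelike resolution proof and are jointly witnessed with probability $1-n^{-cs}$, where $c>0$ is a small constant. Then no algorithm running in time $2^{n^c}$ finds a formula that entails the query and is witnessed with probability even $n^{-c}$ (Theorem 5). The formula may have any depth and may use arbitrary threshold connectives. On the same instances, implicit learning succeeds in polynomial time. The exception rate is optimal up to the constant $c$, since rates below $n^{-s}$ can be handled in polynomial time.

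We also give an unconditional algorithm. For every fixed $s\ge2$ and every masking process, it finds clauses and a treelike proof with nearly optimal error in time $2^{\tilde O(n^{1-1/s})}$ (Theorem 15).

If the premises must come from a fixed list, the task contains Minimum Monotone Satisfying Assignment, which is hard to approximate [Alekhnovich et al., 2001; Umans, 1999]; see Chlamtáč et al. [2023] for algorithms. Those results do not constrain a learner that builds new formulas. Hardness results for agnostic learning such as that of Feldman et al. [2012] concern specific hypothesis classes and have no entailment requirement. Closest in technique is the work of Cavalar et al. [2026], who use lifting theorems to prove quasipolynomial hardness of learning monotone formulas by monotone circuits. Our learner is not required to be monotone. Monotonicity enters through witnessing, since revealing more of an example can only help.

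Our proof combines three known tools: Applebaum's [2013] reduction from local generators to dense subhypergraphs, Razborov's [1985] method of approximations, and the pyramid lower bound of Raz and McKenzie [1999]. We use the first two to build a signal that a single clause can read if the generator has a seed, and that no small monotone circuit can read otherwise. The signal then carries advice without which the third tool rules out every small formula.

## 2 Problem formulation

### 2.1 Witnessed premises

There are $n$ ground atoms. Formulas are built from atoms using negation and threshold connectives $[\sum_i c_i\psi_i\ge b]$ with integer weights. These include AND and OR. A formula is a tree, and its *size* is its number of atom occurrences. We identify a set of premises with its conjunction.

An example is an *obscured scene* $\rho\in\{0,1,*\}^n$. It is obtained by drawing a complete scene from an unknown distribution and hiding some of its values by an arbitrary masking process. Examples are drawn independently. We use the notion of witnessing from Juba [2013; 2019].

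**Definition 1 (Witnessing).** An atom is witnessed true or false if $\rho$ gives it that value. Negation exchanges the two cases. The formula $[\sum_i c_i\psi_i\ge b]$ is witnessed true (false) if the inequality holds (fails) for every choice of Boolean values for the unwitnessed $\psi_i$. The *error* $\mathrm{err}(H)$ is the probability that $H$ is not witnessed true.

From now on, "witnessed" means witnessed true. A formula witnessed by $\rho$ is witnessed by every extension of $\rho$, and so it is true in every completion.

### 2.2 Tolerant learning for treelike resolution

Let $KB$ be the knowledge base and $\varphi$ the query, where $F=KB\wedge\neg\varphi$ is a CNF. We view treelike refutations as decision trees, and identify each leaf with the partial assignment that leads to it.

**Definition 2 (Proof tree).** A leaf is *closed* if it falsifies a clause of $F$, and *open* otherwise. The *premises* of a decision tree are the clauses that negate its open leaves. Its error is the error of these premises, which is the probability that an example is consistent with some open leaf.

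Every decision tree is thus a treelike refutation of $F$ together with its premises.

A leaf has *rank* 0. A node whose subtrees have ranks $r_1,r_2$ has rank $\max(r_1,r_2)$ if they differ, and $r_1+1$ otherwise. Space $s$ corresponds to rank $s-1$ [Esteban and Torán, 2001]. We use the following standard properties; see also Ehrenfeucht and Haussler [1989].

- A refutation by unit propagation has rank at most 1.
- Restricting or truncating a tree does not increase its rank.
- Attaching trees of rank at most $r'$ at the leaves of a tree of rank $r$ gives rank at most $r+r'$.
- A tree of rank $r$ and depth $d$ has at most $(d+1)^r$ leaves.

**Definition 3 (Optimal error).** $\mathrm{opt}_s$ is the least error of a decision tree of rank at most $s-1$. Equivalently, it is the least error of a CNF $H$ for which $F\wedge H$ has a space-$s$ treelike refutation.

The search of Juba [2019] provides a baseline. Accept a clause as a premise if at most a $\theta$ fraction of the sample fails to witness it, and use the least $\theta$ for which the search succeeds. There are only $3^n$ clauses, so a polynomial sample estimates all of their errors. A union bound over the leaves then gives error at most $(n+1)^{s-1}(\mathrm{opt}_s+\epsilon)$, in time polynomial in $|F|$, $n$ and $1/\epsilon$. In particular, the problem is easy when $\mathrm{opt}_s\le n^{-s}$.

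### 2.3 The assumption

**Assumption 4 (Goldreich's generator).** There are constants $q$, $\tau\in(0,1]$, $\kappa>0$ and a predicate $P:\{0,1\}^q\to\{0,1\}$ with the following property. Let $G$ be a list of $m=\lceil\nu^{1+\tau}\rceil$ independent, uniformly random $q$-tuples of distinct indices in $[\nu]$. Let $\xi\in\{0,1\}^\nu$ and $b\in\{0,1\}^m$ be uniform. No randomized algorithm running in time $2^{\nu^\kappa}$ distinguishes $(G,(P(\xi|_e))_{e\in G})$ from $(G,b)$ with advantage $1/\log^2\nu$ for all large $\nu$.

The generator is due to Goldreich [2000], and Applebaum and Lovett [2018] analyze candidate predicates. Daniely and Vardi [2021] use it to prove hardness of learning. Subexponentially secure local generators of polynomial stretch also underlie the obfuscation scheme of Jain et al. [2021].

## 3 The cost of explicit premises

**Theorem 5.** *Under Assumption 4 there is a constant $c>0$ such that, for every fixed $s\ge3$, no randomized algorithm solves the following problem in time $2^{n^c}$.*

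- *The input is a CNF $KB$ over $n$ atoms, with $O(n)$ clauses of width at most 5, an atom $\varphi$, and access to examples. It is promised that $KB$ is perfectly valid and that $\mathrm{opt}_s\le n^{-cs}$.*
- *With probability at least $2/3$, the output must be a formula $H$ such that $KB\wedge H\models\varphi$ and $H$ is witnessed with probability at least $n^{-c}$.*

We remark that formulas cannot be replaced by circuits in our proof. On our instances, the chaining procedure itself unrolls into a polynomial-size circuit that entails the query and is always witnessed.

The plan is as follows. Each example supports its own chaining proof, selected by a random pointer. No small formula covers a noticeable fraction of these proofs unaided, but a small CNF does so if it can read the pointer. We transmit the pointer by a signal that is readable exactly when a certain set system has a hidden dense part. Throughout this section, $\nu$ is sufficiently large.

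### 3.1 A hidden dense set

**Definition 6.** Let $(\ell_j)_{j\in J}$ be a list of subsets of a ground set $X$, and let $\nu,m,w$ be integers. The system is *dense* if some $X^*\subseteq X$ with $|X^*|\le\nu$ contains at least $m$ of the $\ell_j$. It is *sparse* if every set of at most $w^5\nu$ elements contains at most $m/w^5$ of them.

The next lemma is essentially the reduction of Applebaum [2013]. We prove the form that we need.

**Lemma 7.** *Under Assumption 4, there is a parameter $w=\nu^{\Omega(1)}$ with $w^5\le\nu$ for which the following holds. Among systems with $|X|,|J|\le\nu^3$, no algorithm running in time $2^{\nu^{\kappa/2}}$ accepts all dense systems with probability at least $3/5$ and all sparse systems with probability at most $1/5$.*

**Proof.** Let $Q=2^t$ be the largest power of two with $Q^{2q+4}\le\nu^\tau$. Let $w$ be the largest integer for which $K=w^5$ satisfies $2K^{q+1}\le Q$.

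Suppose we are given $G$ and a string $b_e\in\{0,1\}^t$ for each $e\in G$. Put $X=[\nu]\times\{0,1\}^t$. For each $e$, consider all $\alpha_1,\dots,\alpha_q\in\{0,1\}^t$ on which $P$, applied coordinatewise, gives $b_e$. For each such choice, include the set $\{(e_i,\alpha_i):i\le q\}$. There are at most $mQ^q\le\nu^3$ sets.

If the strings come from $t$ independent seeds, the seeds assign a label in $\{0,1\}^t$ to each index. These $\nu$ labeled indices contain a set for every $e$, so the system is dense.

Now suppose the strings are uniform. Fix $\Lambda\subseteq X$ with $|\Lambda|\le K\nu$, and let $N_e$ count the sets of $e$ inside $\Lambda$. The $N_e$ are independent and lie in $[0,Q^q]$. On average, an index has at most $K$ labels in $\Lambda$. Maclaurin's inequality therefore gives $\mathbb E N_e\le K^q/Q\le1/(2K)$. By Hoeffding's inequality,
$$\Pr\Big[\sum_eN_e>m/K\Big]\le\exp\Big(-\frac{m}{2K^2Q^{2q}}\Big)\le e^{-\nu Q^2}.$$
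There are at most $2^{\nu Q}$ choices of $\Lambda$, so the system is sparse with probability $1-o(1)$.

An algorithm as in the statement would distinguish the two cases with constant advantage. A hybrid argument over the $t\le\log\nu$ seeds then contradicts Assumption 4. ∎

### 3.2 A signal that monotone circuits cannot read

We define two random subsets of $J$.

- The *signal* $A$ contains each $j$ independently with probability $w/m$.
- The *noise* is $B=\{j:\ell_j\cap Z\ne\emptyset\}$, where $Z$ contains each element of $X$ independently with probability $1/(w\nu)$.

In a dense system, put $J^*=\{j:\ell_j\subseteq X^*\}$. Since $|J^*|\geq m$ and $|X^*|\le\nu$,
$$\Pr[A\cap J^*=\emptyset]\le e^{-w},\qquad \Pr[B\cap J^*\ne\emptyset]\le1/w. \tag{1}$$
So the disjunction over $J^*$ accepts the signal and rejects the noise. We show that in a sparse system no small monotone circuit can do this.

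The argument follows the distributional form of the approximation method [Rossman, 2014; Cavalar et al., 2022], using the spread families of Alweiss et al. [2021]. The additional step is a hybrid argument that handles the correlations in $B$. Put $\theta=m/w^2$ and $\eta=(3/4)^{w^2}$.

**Lemma 8.** *Suppose the system is sparse. Let $\mathcal F$ be a nonempty family of $t$-subsets of $J$, where $1\le t\le2w$. Suppose every set $I$ lies in at most a $\theta^{-|I|}$ fraction of the members. Then $B$ contains a member of $\mathcal F$ with probability at least $1-\eta$.*

**Proof.** Order each member arbitrarily as $(j_1,\dots,j_t)$. Let $A_1,\dots,A_t$ be independent random subsets of $J$, each including every element independently with probability $p=t/\theta$. Call a member *covered* if $j_i\in A_i$ for all $i$. Let $Y$ be $p^{-t}$ times the fraction of covered members, so that $\mathbb EY=1$.

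Two independent uniform members agree on any given $a$ positions with probability at most $\theta^{-a}$. Hence
$$\mathbb EY^2\le\sum_{a=0}^t\binom ta(p\theta)^{-a}=(1+1/t)^t\le e .$$
By Cauchy–Schwarz, some member is covered with probability at least $1/e$.

We now replace the $A_i$ one at a time by independent sets $B_i$. Each $B_i$ is drawn like $B$, but with the density of $Z$ divided by $tw^2$. Fix all the sets except the $i$th. Some member is covered exactly when the $i$th set meets a certain fixed $J_0\subseteq J$. There are two cases.

- If $|J_0|\le m/w^5$, then $A_i$ meets $J_0$ with probability at most $pm/w^5\le2/w^2$.
- Otherwise, sparseness implies that $\bigcup_{j\in J_0}\ell_j$ has more than $w^5\nu$ elements. Then $B_i$ misses $J_0$ with probability at most $e^{-w^2/t}\le e^{-w/2}$.

In either case the replacement loses at most $2/w^2$. So $\bigcup_iB_i$ contains a member with probability at least $1/e-4/w\ge1/4$.

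Finally, $Z$ stochastically dominates the union of $tw^2$ independent copies of its thinned version. Thus $B$ dominates the union of $w^2$ independent trials, each of which succeeds with probability at least $1/4$. ∎

**Lemma 9.** *Suppose the system is sparse. Every monotone circuit $C$ on inputs indexed by $J$, with fan-in two and at most $2^w$ nodes, satisfies*
$$\Pr[C(A)=1]\le\Pr[C(B)=1]+2/w .$$

**Proof.** Say that a family of sets *accepts* every superset of one of its members. We assign to each node a family of sets of size at most $w$, working from the inputs upward.

Start with $\{\{j\}\}$ at input $j$, and with $\{\emptyset\}$ or $\emptyset$ at a constant. At an OR gate, start with the union of the children's families. At an AND gate, start with the pairwise unions of their members. Then perform two steps.

1. While there is an unaccepted set $T$ with $|T|\le2w$ such that $T\cup B$ is accepted with probability at least $1-\eta$, add $T$.
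2. Keep only the minimal members of size at most $w$.

We claim that after step 1 there are at most $\theta^t$ minimal members of size $t$, for each $1\le t\le 2w$. Suppose not. Choose a maximal set $T$ that lies in more than $\theta^{t-|T|}$ of them. Such a set exists because $\emptyset$ qualifies, and it has $|T|<t$. By maximality, removing $T$ from the members that contain it gives a family as in Lemma 8. So $T\cup B$ is accepted with probability at least $1-\eta$. But $T$ is a proper subset of a minimal member and is therefore unaccepted. This contradicts the termination of step 1.

Each addition in step 1 changes the family's value on $B$ with probability at most $\eta$. The probability that this happens anywhere in the circuit is at most
$$2^w(|J|+1)^{2w}\eta\le1/w,$$
because $w=\nu^{\Omega(1)}$. If it does not happen and the output family accepts $B$, then $C(B)=1$.

By the claim, $A$ contains a minimal member of size $t$ with probability at most $(\theta w/m)^t=w^{-t}$. So step 2 changes a value on $A$ anywhere in the circuit with probability at most $2^w\sum_{t>w}w^{-t}=o(1/w)$. If it does not and $C(A)=1$, then the output family accepts $A$.

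If the output family contains $\emptyset$, it always accepts $B$, and so $\Pr[C(B)=1]\ge1-1/w$. Otherwise it accepts $A$ with probability at most $\sum_{t\ge1}w^{-t}=1/(w-1)$, and so $\Pr[C(A)=1]\le2/w$. The lemma holds in both cases. ∎

The next lemma lets us apply this to arbitrary premises.

**Lemma 10.** *Let $H$ have size at most $M\ge2$. Whether $\rho$ witnesses $H$ is computed from the $2n$ bits $[\rho(\alpha)=1]$ and $[\rho(\alpha)=0]$ by a monotone formula of fan-in two and depth $O(\log^3M)$.*

**Proof.** The formula $[\sum_i c_i\psi_i\ge b]$ is witnessed true exactly when
$$\sum_{c_i>0}c_i\,[\psi_i\text{ witnessed true}]+\sum_{c_i<0}|c_i|\,[\psi_i\text{ witnessed false}]\ \ge\ b+\sum_{c_i<0}|c_i| .$$
Being witnessed false has a dual description. Each subformula is needed in just one polarity. We therefore obtain a formula $\Phi$ with at most $M$ leaves whose gates are thresholds with nonnegative weights.

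Beimel and Weinreb [2006] show that such a gate on at most $M$ inputs has a monotone circuit of fan-in two and depth $O(\log^2M)$, whatever its weights. We now balance $\Phi$ as in Spira [1971]. If $\Phi$ has more than $M/2$ leaves, take a lowest gate $g$ above more than $M/2$ of them, and write
$$\Phi=\Phi_{g=0}\vee(g\wedge\Phi_{g=1}).$$
The two restrictions and all the children of $g$ have at most $M/2$ leaves each. The depth thus satisfies $D(M)\le D(\lfloor M/2\rfloor)+O(\log^2M)$. ∎

### 3.3 The knowledge base and the examples

The *pyramid* of height $h$ has levels of $1,2,\dots,h$ vertices. The vertices of the last level are *sources*. Every other vertex has two adjacent predecessors in the next level. Let $V$ be the vertex set and $z$ the top vertex.

We introduce an atom $g_{v,a}$ for each $v\in V$ and *position* $a\in\mathbb Z_r$. The *rules* are as follows, for all choices of positions:

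- $g_{v,a}$, for each source $v$;
- $g_{u,a'}\wedge g_{u',a''}\Rightarrow g_{v,a}$, for each $v$ with predecessors $u,u'$;
- $g_{z,a}\Rightarrow\varphi$.

A *pointer* $\pi:V\to\mathbb Z_r$ *selects* a rule if $a=\pi(v)$ for every atom $g_{v,a}$ in it. The selected rules prove $\varphi$ by chaining. A *coloring* $\chi$ is a truth assignment to the atoms $g_{v,a}$, with $\varphi$ false.

**Theorem 11 (Raz and McKenzie [1999]).** *There is an integer $c_0$ such that the following game requires $\Omega(h)$ bits of deterministic communication when $r=h^{c_0}$. Alice holds $\pi$, Bob holds $\chi$, and they must find a rule that $\pi$ selects and $\chi$ violates.*

Let $h$ be the largest integer with $h^{c_0+2}\le w^{1/4}$, and put $r=h^{c_0}$. Then $|V|r\le w^{1/4}$ and $h=\nu^{\Omega(1)}$. We take $k=\lfloor(s-1)/2\rfloor$ copies of the pyramid, which share only the atom $\varphi$. Pointers and colorings now range over all the copies.

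**The knowledge base.** We add three kinds of atoms.

1. Each rule $R$ has a *guard* $x_R$, and $KB$ contains the clause $x_R\Rightarrow R$.
2. For each vertex $v$ and each $\lambda=(a,j)\in\mathbb Z_r\times J$, there is an atom $y_{v,\lambda}$. The atoms with a common $v$ and $a$ form a *block*.
3. Each of the clauses below has an *abbreviation* $t_C$. The last two are present when $v$ has predecessors $u,u'$.
$$
\begin{aligned}
C(v,\lambda)&=\neg y_{v,\lambda}\vee g_{v,a}\qquad\text{where }\lambda=(a,j),\\
C(v,\lambda,\lambda')&=C(v,\lambda)\vee\neg y_{u,\lambda'},\\
C(v,\lambda,\lambda',\lambda'')&=C(v,\lambda,\lambda')\vee\neg y_{u',\lambda''}.
\end{aligned}
$$
For each such $C$, $KB$ contains $\neg t_C\vee C$, and it contains $t_C\vee\neg l$ for every literal $l$ of $C$.

There are $O(k\nu^{12})$ atoms and clauses, and each clause has width at most 5. We pad with unused atoms so that $n=\nu^{13}$.

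**Real examples.** Draw a uniform pointer $\pi$, and reveal that the guards of the selected rules are true. Then treat each block $(v,a)$ independently.

- If $a=\pi(v)$, draw $A$ and reveal that $y_{v,(a,j)}$ is true for all $j\in A$.
- Otherwise, draw $B$ and reveal that $y_{v,(a,j)}$ is false for all $j\notin B$.

Everything else is hidden. In the underlying scene, the hidden guards and hidden $y$ atoms are false, and all the other hidden atoms are true. This scene satisfies $KB$.

**Blind examples.** These are used only in the reduction. Reveal the guards as before. In every block, draw an independent copy of $B$ and reveal the whole block, setting $y_{v,(a,j)}$ true exactly when $j\in B$. The $y$ atoms are now independent of $\pi$.

Write $\mathrm{real}(H)$ and $\mathrm{blind}(H)$ for the probabilities that the two kinds of example witness $H$. Call $H$ *small* if its size is at most $2^{h^{1/4}}$. By Lemma 10, witnessing a small formula has monotone depth $O(h^{3/4})$.

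**Lemma 12.** *If the system is dense, then $\mathrm{opt}_s\le w^{-s/8}$ for real examples.*

**Proof.** First consider one pyramid. Call $\lambda=(a,j)$ *good* if $j\in J^*$. We use two kinds of premise.

- For each vertex $v$, the clause $W_v=\bigvee_{\lambda\text{ good}}y_{v,\lambda}$.
- For each rule $R$, with atoms $g_{v_i,a_i}$, and each choice of indices $j_i\in J^*$, the clause $\bigwedge_iy_{v_i,(a_i,j_i)}\Rightarrow x_R$.

Suppose that every copy of $A$ meets $J^*$ and no copy of $B$ does. Then each $W_v$ is witnessed. A premise of the second kind is witnessed by $x_R$ if $R$ is selected, and by one of its $y$ literals if not. By (1), these premises have error at most $|V|r/w\le w^{-3/4}$.

Next we construct a refutation of rank 2. Its main path sets to true the abbreviations whose arguments $\lambda,\lambda',\lambda''$ are all good. It treats the vertices in order from the sources upward, and at each vertex it treats longer clauses first. We check that each side branch, on which some $t_C$ is false, is refuted by unit propagation. On such a branch, $KB$ first makes every literal of $C$ false.

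- For $C(v,\lambda)$ with $v$ a source, a premise gives the guard of the rule $g_{v,a}$. That rule is violated.
- For $C(v,\lambda,\lambda',\lambda'')$, the abbreviations of $C(u,\lambda')$ and $C(u',\lambda'')$ give the body of the corresponding rule. A premise gives its guard, and its head is false.
- For $C(v,\lambda,\lambda')$, the abbreviations of the longer clauses make every good $y_{u',\lambda''}$ false. This contradicts $W_{u'}$.
- For $C(v,\lambda)$ with $v$ not a source, they likewise make every good $y_{u,\lambda'}$ false. This contradicts $W_u$.

The main path then sets every good $y_{z,\lambda}$ to false. On the side branch where such an atom is true, unit propagation gives $g_{z,a}$, the guard of $g_{z,a}\Rightarrow\varphi$, and a contradiction with $\neg\varphi$. At its end, the main path falsifies $W_z$. All side branches have rank at most 1, so the tree has rank at most 2.

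Finally, attach the tree for pyramid $i+1$ at every open leaf of the tree for pyramid $i$. The result has rank at most $2k\le s-1$. An example that is consistent with an open leaf must fail in all $k$ pyramids, and these failures are independent. Since $k\ge s/4$, the error is at most $w^{-3k/4}\le w^{-s/8}$. ∎

**Lemma 13.** *If the system is sparse, then every small $H$ satisfies $\mathrm{real}(H)\le\mathrm{blind}(H)+w^{-1/2}$.*

**Proof.** Condition on $\pi$, and consider the $k|V|$ blocks $(v,\pi(v))$ one at a time. Fix all the other blocks. Whether $H$ is witnessed is then a monotone function of the set revealed true in the current block. This function has depth $O(h^{3/4})$, and hence a circuit with at most $2^w$ nodes.

By Lemma 9, replacing $A$ in this block by a fresh copy of $B$ loses at most $2/w$. The total loss is at most $2k|V|/w\le w^{-1/2}$.

Every block now has its own independent copy of $B$. The selected blocks reveal that the atoms inside $B$ are true. The other blocks reveal that the atoms outside $B$ are false. Revealing the rest of each block accordingly preserves witnessing, and it produces a blind example. ∎

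**Lemma 14.** *For any set system, if $H$ is small and $KB\wedge H\models\varphi$, then $\mathrm{blind}(H)<1/w$.*

**Proof.** Suppose otherwise. Then there is a fixed assignment $y$ with which $H$ is witnessed for a set $\Pi$ containing at least a $1/w$ fraction of the pointers.

For a set $U$ of rules, let $\Phi(U)=1$ if $H$ is witnessed when we reveal $y$, reveal that the guards of $U$ are true, and hide everything else. The function $\Phi$ has monotone depth $O(h^{3/4})$. It accepts the set of rules selected by any $\pi\in\Pi$.

We claim that $\Phi$ rejects the set $U_\chi$ of rules satisfied by any coloring $\chi$. Extend $\chi$ and $y$ to a complete scene. In it, exactly the guards of $U_\chi$ are true, and each $t_C$ has the value of $C$. This scene satisfies $KB\wedge\neg\varphi$, so it falsifies $H$. Hence no part of it witnesses $H$, which proves the claim.

Next, choose $w^2$ uniform shifts $\sigma\in\mathbb Z_r^{k|V|}$. A given pointer $\pi$ has $\pi+\sigma\notin\Pi$ for all of them with probability at most $e^{-w}$. There are fewer than $e^w$ pointers. So we can fix shifts for which every pointer is moved into $\Pi$ by at least one.

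We now solve the game of Theorem 11. Both players copy their inputs to all $k$ pyramids. Alice names a shift with $\pi+\sigma\in\Pi$, using $O(\log w)=O(\log h)$ bits. Bob shifts his coloring by setting $\chi'(g_{v,a+\sigma(v)})=\chi(g_{v,a})$.

Now $\Phi$ accepts Alice's set of selected rules and rejects $U_{\chi'}$. The players descend the formula as in Karchmer and Wigderson [1990], with Alice choosing at OR gates and Bob at AND gates. They reach a rule that $\pi+\sigma$ selects and $\chi'$ violates. Undoing the shift solves the game with $O(h^{3/4})$ bits in total, which contradicts Theorem 11. ∎

### 3.4 Proof of Theorem 5

Choose $c>0$ so that, for all large $\nu$,
$$n^c\le\min\{h^{1/4},\,w^{1/8},\,\nu^{\kappa/4}\}.$$
This choice does not depend on $s$.

Suppose the learner exists. Given a set system, we construct $KB$ and run the learner on real examples, which we can generate ourselves. We reject unless it returns a formula $H$ within $2^{n^c}$ steps. Any such formula is small. We estimate $\mathrm{real}(H)-\mathrm{blind}(H)$ to within $w^{-1/2}$, with failure probability $o(1)$, using polynomially many fresh examples of each kind. We accept if the estimate is at least $w^{-1/4}$.

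If the system is dense, Lemma 12 gives $\mathrm{opt}_s\le n^{-cs}$, so the learner's promise holds. With probability at least $2/3$, its output satisfies $KB\wedge H\models\varphi$ and $\mathrm{real}(H)\ge w^{-1/8}$. Lemma 14 then gives $\mathrm{blind}(H)<1/w$. So we accept with probability at least $2/3-o(1)$.

If the system is sparse, Lemma 13 bounds the difference by $w^{-1/2}$, whatever formula is returned. So we accept with probability $o(1)$.

The test never needs to check entailment. Its running time is $2^{O(n^c)}\le2^{\nu^{\kappa/2}}$, which contradicts Lemma 7. ∎

## 4 An approximation scheme

The lower bound leaves room to improve on the trivial $2^{O(n)}$ algorithm. We build a proof tree from pieces that are small enough to enumerate. We abandon a group of examples only if it is tiny, or if most of it also defeats the optimal tree. This use of mostly bad groups resembles filtering in robust estimation [Diakonikolas et al., 2016].

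Put $d=\lceil n^{1/s}\rceil$. A *fragment* below a partial assignment $\tau$ is a decision tree of rank at most $s-1$ and depth at most $d$ on the atoms that $\tau$ leaves unassigned. We regard its leaves as extensions of $\tau$. An open leaf is *deep* if it has depth $d$, and *shallow* otherwise.

Let the sample be $\rho_1,\dots,\rho_N$. For $I\subseteq[N]$ and a fragment $T$, let $I_T$ be the set of $i\in I$ for which $\rho_i$ is consistent with a shallow leaf of $T$. The algorithm keeps a global set $R$ of abandoned examples, which is initially empty. It has a parameter $\gamma$.

**Algorithm 1: $\mathrm{Grow}(\tau,I,j)$**

1. Set $I\leftarrow I\setminus R$.
2. If $j=0$, add $I$ to $R$ and return a leaf.
3. Find a fragment $T$ below $\tau$ that minimizes $|I_T|$.
4. If $|I_T|>(1-\gamma)|I|$, add $I$ to $R$ and return a leaf.
5. Set $T_0\leftarrow\mathrm{Grow}(\tau,I_T,j-1)$.
6. For each deep leaf $\sigma$ of $T$, set $T_\sigma\leftarrow\mathrm{Grow}(\sigma,I,j)$.
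7. Return $T$, with $T_0$ attached at each shallow leaf and $T_\sigma$ at each deep leaf $\sigma$. Skip any query that has already been answered.

**Theorem 15.** *Fix $s\ge2$, and let $\gamma,\epsilon,\delta\in(0,1/2)$. For suitable $N$ and $L$, and for any distribution and masking process, $\mathrm{Grow}(\emptyset,[N],L)$ returns a CNF $H$ and a treelike refutation of $F\wedge H$. With probability at least $1-\delta$,*
$$\mathrm{err}(H)\le\frac{\mathrm{opt}_s}{1-\gamma}+3\epsilon .$$
*The running time and the sample size are at most*
$$|F|\,\log(1/\delta)\,\exp\Big(O\Big(\frac{n^{1-1/s}}{\gamma}\log^2\frac n{\gamma\epsilon}\Big)\Big).$$

The refutation returned may use more space than $s$.

**Proof.** A fragment has at most $M=(d+1)^{s-1}=O(n^{1-1/s})$ leaves. A chain of recursive calls passes through step 6 at most $u=\lfloor n/d\rfloor$ times, since each pass assigns $d$ new atoms. It passes through step 5 at most $L$ times. The total number of calls is therefore at most
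$$\sum_{t\le u}M^t(L+1)^{t+1}\le(2M(L+1))^{u+1}.$$
We can choose $L=O\big(\frac{u+1}{\gamma}\log\frac n{\gamma\epsilon}\big)$ so that this bound times $(1-\gamma)^L$ is at most $\epsilon$.

We first claim that, when a call returns, $R$ contains every $i\in I$ for which $\rho_i$ is consistent with an open leaf of the returned tree. This is immediate for steps 2 and 4. For step 7, there are two kinds of open leaf. One that lies below a deep leaf is an open leaf of some $T_\sigma$, and induction applies. One that lies below a shallow leaf extends both that leaf and an open leaf of $T_0$. In that case $i$ was either already in $R$ or lies in $I_T$, and induction applies again. So the empirical error of the output is at most $|R|/N$.

We now bound $|R|$. Each pass through step 5 shrinks $I$ by a factor of at least $1-\gamma$. A call with $j=0$ thus abandons at most $(1-\gamma)^LN$ examples. By the choice of $L$, step 2 abandons at most $\epsilon N$ examples in total.

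For step 4, let $T^*$ be an optimal tree of rank at most $s-1$. Let $E$ be the set of examples consistent with one of its open leaves. Restricting $T^*$ by $\tau$ and truncating it at depth $d$ gives a fragment $T'$. Each shallow leaf of $T'$ extends an open leaf of $T^*$, so $I_{T'}\subseteq I\cap E$.

Whenever step 4 abandons $I$, the minimality of $T$ therefore gives $|I\cap E|>(1-\gamma)|I|$. By step 1, the abandoned sets are disjoint. Hence
$$|R|\le\frac{|E|}{1-\gamma}+\epsilon N .$$

The output has at most $S=M^{u+L+1}$ leaves, and there are at most $(n+1)^{2S}$ trees of that size. Take $N=O((S\log n+\log(1/\delta))/\epsilon^2)$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the empirical errors of all these trees and of $T^*$ are within $\epsilon/2$ of their true errors. This gives the stated error bound.

Each call examines at most $(n+1)^{2M}$ fragments. Multiplying by the number of calls and the cost of evaluating a fragment gives the stated running time. ∎

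## 5 Directions for future work

The most immediate question concerns the exponent. Theorem 15 gives $1-1/s$, while Theorem 5 gives a small constant that depends on the security of the generator. Theorem 5 also leaves out space 2, where the reference proof uses only unit propagation.

A second question is whether the lower bound for arbitrary formulas follows from a worst-case assumption. We use Assumption 4 only through Lemma 7. Any comparable hardness result for distinguishing dense from sparse set systems would give the same conclusion.

Finally, our hard examples use a masking process that depends on the scene, and our lower bound concerns witnessing rather than validity. It would be useful to know which restrictions on masking allow tolerant learning of explicit premises in polynomial time.
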